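\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Bounded-From-Below Solutions of Exit Time Hamilton-Jacobi
Equations: A Short Proof of Malisoff's Uniqueness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Malisoff's uniqueness theorem for undiscounted
exit time problems. The setting is that of relaxed controls on a compact
control set, Lipschitz dynamics, a continuous nonnegative Lagrangian,
and a closed target with small-time controllability. Arcs of positive
duration that start off the target are assumed to have positive cost,
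and unbounded trajectories to have infinite cost. The theorem says that
a continuous viscosity solution of the Bellman equation that is bounded
from below and vanishes on the target equals the value function. Our
proof replaces the construction of a nearly optimal trajectory by one
minimization over a compact set of finite arcs. It invokes no comparison
theorem and no optimality principle for viscosity solutions.

\medskip
\noindent{\bf Key Words and Phrases:} exit time problems, vanishing
Lagrangians, viscosity solutions, relaxed controls

\medskip
\noindent{\bf AMS Subject Classification:} 35F21, 49L25
\end{abstract}

\section{Introduction}

Uniqueness theorems for viscosity solutions allow one to recognize the
value function $v$ of a control problem from its
Hamilton-Jacobi-Bellman equation (HJBE). For undiscounted exit time
problems, the classical theorems need a positive lower bound on the
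Lagrangian away from the target (cf.\ \cite{BCD}, Chapter IV). This
excludes the Fuller Problem and many eikonal and shape-from-shading
equations. Malisoff \cite{M04} replaced the lower bound by two conditions
on trajectories: arcs starting off the target have positive cost, and
unbounded trajectories have infinite cost. These are $(H_5)$ and $(H_6)$
below. Together with the regularity and controllability assumptions
$(H_1)$-$(H_4)$, they imply that every continuous bounded-from-below
solution $w$ that vanishes on the target equals $v$. This note gives a
simpler proof of that theorem, under the same hypotheses.

The harder inequality is $w\ge v$. Its proof in \cite{M04} starts from a
local optimality principle, which rests on uniqueness theory for finite
horizon problems. Infinitely many nearly optimal arcs are joined inside a
ball, a limit of their endpoints is located by a case analysis, and a
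second infinite concatenation is carried out over growing balls.

The shortest earlier route that we know of goes through the optimality
principles of Soravia \cite{So99} and Motta \cite{Mo04} (see also
\cite{GS04}), which trap solutions between two value functions. Motta and
Sartori (\cite{MS}, Remark 2.2) point out, without giving the proof, that
Malisoff's two conditions and a convexity assumption make these value
functions agree. They work with nonnegative solutions, locally Lipschitz
Lagrangians, and targets with compact boundary. On that route, much of the
work lies in the optimality principle itself. Soravia's method obtains it
from auxiliary obstacle problems, a comparison theorem, and passages to
the limit (cf.\ \cite{Ces}, \S3, where the method is adapted to
diffusions).

We avoid the optimality principle by reversing the order of the
argument. Suppose that $w(x)<c<v(x)$, and consider all finite arcs from
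$x$ along which
\[
(\text{cost incurred so far})+w(\text{current state})\le c .
\]
Before the equation is used at all, the hypotheses show that these arcs
form a \emph{compact} set and stay away from the target. A small
perturbation of the left side therefore has a minimizing arc. The
equation, applied near the endpoint of that arc, shows that a short
prolongation does better, which is a contradiction. The same local
computation with the opposite sign gives $w\le v$.

The compactness comes from Malisoff's two conditions and the lower bound
on $w$. None of the three can be dropped from the theorem, as is known from
\cite{M04} for $(H_5)$ and for the lower bound.

\begin{example}
Take $\dot y=a\in[-1,1]$ on $\R$, with target $\{0\}$. Any $w\in C^1(\R)$
solves the HJBE $|w'|=\ell$ for the Lagrangian $\ell(x):=|w'(x)|$. The
functions $x^2-2x$, $\arctan x$, and $x$ vanish on the target and take
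negative values, so none is the corresponding value function. In the
first case only $(H_5)$ fails, since resting at $1$ is free. In the
second only $(H_6)$ fails. In the third, $w$ is not bounded from below.
\end{example}

We fix the setting in \S\ref{dh}. In \S\ref{main}, we state the theorem
and credit the ideas that we borrow. Three lemmas are proved in
\S\ref{ml}, and the theorem is deduced from them in \S\ref{prf}.

\section{Definitions and Hypotheses}\label{dh}

The data are a control set $A$, a target $\T\subset\R^N$, dynamics
$f:\R^N\times A\to\R^N$, and a Lagrangian $\ell$. Let $A^r$ be the set of
Radon probability measures on $A$, and let $\A$ be the set of
{\bf relaxed controls}, that is, measurable maps $[0,\infty)\to A^r$. A
point $a\in A$ also denotes the constant control equal to the Dirac mass at
$a$. For continuous $g$ on $\R^N\times A$, put
$g^r(x,m):=\int_A g(x,a)\,dm(a)$. For $\beta\in\A$, let $y_x(\cdot,\beta)$
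solve $\dot y=f^r(y,\beta)$ a.e., with $y(0)=x$, and put
\[
J_x(t,\beta):=\int_0^t\ell^r(y_x(s,\beta),\beta(s))\,ds,\qquad
t_x(\beta):=\inf\{t\ge0: y_x(t,\beta)\in\T\}.
\]
With $\inf\emptyset=+\infty$, the {\bf value function} is
\[
v(x):=\inf\{J_x(t_x(\beta),\beta):\ \beta\in\A,\ t_x(\beta)<\infty\}
\in[0,\infty].
\]
The hypotheses are those of \cite{M04}, with the same numbering.
\begin{itemize}
\item[$(H_1)$] The metric space $A$ is compact and nonempty.
\item[$(H_2)$] The set $\T$ is closed and nonempty. For each $\eps>0$, it
lies in the interior of
$\mathcal{R}^\eps:=\{x: t_x(\beta)<\eps\text{ for some }\beta\in\A\}$.
\item[$(H_3)$] The map $f$ is continuous, and it is Lipschitz in $x$ with a
constant $L$ independent of $a$.
\item[$(H_4)$] The function $\ell$ is continuous and nonnegative on
$\R^N\times A$.
\item[$(H_5)$] $J_x(t,\beta)>0$ whenever $x\notin\T$, $0<t<\infty$, and
$\beta\in\A$.
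\item[$(H_6)$] $J_x(\infty,\beta)=\infty$ whenever $x\in\R^N$,
$\beta\in\A$, and $y_x(\cdot,\beta)$ is unbounded.
\end{itemize}
By $(H_1)$ and $(H_3)$, trajectories are unique and defined for all
$t\ge0$.

Convergence $\beta_n\to\beta$ in $\A$ is weak-$\star$ convergence, meaning
that
\[
\int_0^t\!\!\int_A B(s)(a)\,d\beta_n(s)(a)\,ds\ \to\
\int_0^t\!\!\int_A B(s)(a)\,d\beta(s)(a)\,ds
\]
for all $t>0$ and $B\in L^1([0,t];C(A))$. Apart from elementary facts
about ordinary differential equations, we quote only the following form
of the Banach-Alaoglu Theorem: \emph{under $(H_1)$, every sequence in $\A$
has a subsequence that converges in $\A$.} (See \cite{W72}, Chapter IV,
for bounded time intervals, and take a diagonal subsequence.) When $\A$
is involved, the words closed, compact, and continuous are meant
sequentially.

The HJBE is
\begin{equation}\label{hjb}
H(x,Dw(x))=0,\qquad H(x,p):=\max_{a\in A}\{-f(x,a)\cdot p-\ell(x,a)\}.
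\end{equation}
Maximizing over $A^r$ gives the same $H$. The side condition is
\begin{itemize}
\item[]$(SC_w)$\quad $\inf_{\R^N}w>-\infty$, and $w=0$ on $\T$.
\end{itemize}

\begin{definition}\label{visc}
A continuous function $w$ is a {\bf viscosity solution} of (\ref{hjb}) on
an open set $\Omega$ if, for every $\gamma\in C^1(\Omega)$, we have
$H(z,D\gamma(z))\ge0$ at each local minimizer $z\in\Omega$ of $w-\gamma$,
and $H(z,D\gamma(z))\le0$ at each local maximizer.
\end{definition}

Finally, for any function $u:\R^N\to\R$, set
\[
I_u(x,t,\beta):=J_x(t,\beta)+u(y_x(t,\beta)).
\]
Restarting a trajectory at the point $q=y_x(t,\beta)$ gives, for $h\ge 0$,
\begin{equation}\label{shift}
I_u(x,t+h,\beta)-I_u(x,t,\beta)=I_u(q,h,\beta(t+\cdot))-u(q).
\end{equation}

\section{Statement of Main Result and Remarks}\label{main}

We prove the following, which is Theorem 1 of \cite{M04}.

\begin{theorem}[Malisoff]\label{thm}
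Let $(H_1)$-$(H_6)$ hold, and let $w\in C(\R^N)$ be a viscosity solution of
{\rm(\ref{hjb})} on $\R^N\setminus\T$ satisfying $(SC_w)$. Then $w=v$ on
$\R^N$.
\end{theorem}

\begin{remark}
The target may be unbounded, and $\ell$ is merely continuous. We do not
assume that $w\ge0$, or that $v$ is finite or continuous. Controllability,
$(H_5)$, $(H_6)$, and the lower bound on $w$ are each used once, in Lemma
\ref{compact}. The equation is used only in Lemma \ref{conv}.
\end{remark}

\begin{remark}
Lemma \ref{cont} is standard (cf.\ \cite{W72}). Lemma \ref{conv} uses the
classical inf- and sup-convolutions (cf.\ \cite{LL}, and \cite{BCD},
Chapter II). Following an inf-convolution along a constant control is an
idea used by Clarke, Ledyaev, Sontag, and Subbotin \cite{CLSS} in feedback
stabilization. Adding a small multiple of time before taking an extremum
is familiar from comparison proofs \cite{CEL}, and a related minimization
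underlies the mean value inequality of Clarke and Ledyaev \cite{CL}. The
combination of $(H_5)$ with weak-$\star$ compactness is already in
\cite{M04}. What we have not found in earlier work is the compact set of
arcs in Lemma \ref{compact}, and its use to obtain $w\ge v$ from a single
minimization.
\end{remark}

\section{Main Lemmas}\label{ml}

Hypotheses $(H_1)$-$(H_6)$ are in force from now on.

\begin{lemma}\label{cont}
The maps $y_x(t,\beta)$ and $J_x(t,\beta)$ are jointly continuous in
$(x,t,\beta)$.
\end{lemma}

\begin{proof}
Let $x_n\to x$ and $\beta_n\to\beta$, with trajectories $y_n$ and $y$, and
fix $T>0$. For $g=f$ and $g=\ell$, the functions
\[
e_n^g(t):=\int_0^t\bigl[g^r(y(s),\beta_n(s))-g^r(y(s),\beta(s))\bigr]\,ds
\]
are equi-Lipschitz on $[0,T]$ and tend to $0$ pointwise, hence uniformly.
Gronwall's inequality gives
$\|y_n-y\|\le e^{LT}(\|x_n-x\|+\max_{[0,T]}\|e_n^f\|)\to0$ on $[0,T]$.
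Since $e_n^\ell\to 0$ and $\ell$ is uniformly continuous on compact sets,
the costs also converge uniformly on $[0,T]$.
\end{proof}

The next lemma converts the equation into two inequalities along short
arcs.

\begin{lemma}\label{conv}
Let $w\in C(\R^N)$ be a viscosity solution of (\ref{hjb}) on
$\R^N\setminus\T$. Let $K\subset\R^N\setminus\T$ be compact and nonempty,
and let $\delta>0$. There are $u_+,u_-\in C(\R^N)$, with
$|u_\pm-w|\le\delta$ on $K$, such that the following hold at each $q\in K$.
\begin{itemize}
\item[(a)] For some $a\in A$, we have $I_{u_+}(q,h,a)-u_+(q)<\delta h$ for
all small $h>0$.
\item[(b)] For every $\beta\in\A$, we have
$I_{u_-}(q,h,\beta)-u_-(q)>-\delta h$ for all small $h>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a compact set $E\subset\R^N\setminus\T$ with $K$ in its interior.
For $\sigma=\pm1$ and $\eps>0$, define the continuous function $u_\sigma$ by
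\[
\sigma u_\sigma(\xi):=\min_{z\in E}
\Bigl\{\sigma w(z)+\frac{\|\xi-z\|^2}{2\eps}\Bigr\}.
\]
Given $q\in K$, let $z$ be a minimizer for $\xi=q$, and put
$p:=\sigma(q-z)/\eps$. Since $q$ competes in the minimum,
\[
\frac{\|q-z\|^2}{2\eps}\le|w(q)-w(z)|\le2\max_E|w| .
\]
Thus $\|q-z\|\to0$ as $\eps\to0$. Uniform continuity of $w$ on $E$ then
gives $\|q-z\|^2/\eps\to0$ and $u_\sigma(q)\to w(q)$. It follows that
\[
|H(q,p)-H(z,p)|\le \frac{L\|q-z\|^2}{\eps}
+\max_{a\in A}|\ell(q,a)-\ell(z,a)|\to0 .
\]
All these limits are uniform in $q\in K$ and in the choice of $z$. Fix
$\eps$ so small that $z$ is always interior to $E$,
$|u_\sigma(q)-w(q)|\le\delta$, and $|H(q,p)-H(z,p)|<\delta$.

The point $z$ locally minimizes $\sigma(w-\gamma)$, where
$\gamma:=-\sigma\|q-\cdot\|^2/(2\eps)$ and $D\gamma(z)=p$. Definition
\ref{visc} gives $\sigma H(z,p)\ge0$, so
\begin{equation}\label{almost}
\sigma H(q,p)>-\delta .
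\end{equation}
Set $\varphi(\xi):=w(z)+\sigma\|\xi-z\|^2/(2\eps)$ and
$G(\xi,a):=\ell(\xi,a)+D\varphi(\xi)\cdot f(\xi,a)$. Then
$\min_aG(q,a)=-H(q,p)$. Also $\sigma u_\sigma\le\sigma\varphi$ on $\R^N$,
with equality at $q$. The chain rule for $\varphi$ therefore gives, for all
$\beta\in\A$ and $h>0$,
\[
\sigma\bigl[I_{u_\sigma}(q,h,\beta)-u_\sigma(q)\bigr]
\le\sigma\int_0^hG^r(y_q(s,\beta),\beta(s))\,ds .
\]
If $\sigma=1$, then (\ref{almost}) provides an $a$ with
$G(\cdot,a)<\delta$ near $q$, which proves (a). If $\sigma=-1$, then
(\ref{almost}) says that $G>-\delta$ on $\{q\}\times A$. As $A$ is compact,
this persists on $U\times A$ for a neighborhood $U$ of $q$, which proves
(b).
\end{proof}

The last lemma is the compactness statement announced in the
introduction. It does not involve the equation.

\begin{lemma}\label{compact}
Let $w\in C(\R^N)$ satisfy $(SC_w)$, and suppose that $w(x)<c<v(x)$. Then
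\[
P:=\{(t,\beta)\in[0,\infty)\times\A:\ I_w(x,s,\beta)\le c
\text{ for all }s\in[0,t]\}
\]
is compact, and $K:=\{y_x(t,\beta):(t,\beta)\in P\}$ is a compact subset of
$\R^N\setminus\T$.
\end{lemma}

\begin{proof}
We first show that the closure $\bar K$ misses $\T$. Let $(t,\beta)\in P$ and
$q=y_x(t,\beta)$. One can travel from $x$ to $\T$ by way of $q$, and
$\ell\ge0$, so
\begin{equation}\label{gap}
v(x)\le J_x(t,\beta)+v(q)\le c-w(q)+v(q).
\end{equation}
Let $z\in\T$. By Lemma \ref{cont}, trajectories starting within distance
$1$ of $z$ remain in a fixed compact set up to time $1$. Let $M$ bound $\ell$
over that set. For $0<\eps<1$, we get $v\le M\eps$ on
$\{q\in\mathcal{R}^\eps:\|q-z\|\le1\}$, which is a neighborhood of $z$ by
$(H_2)$. Hence $v(q)\to0$ as $q\to z$, and also $w(q)\to w(z)=0$. If $z$ were
in $\bar K$, then (\ref{gap}) would give $v(x)\le c$. So
$\bar K\cap\T=\emptyset$.

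By Lemma \ref{cont}, $P$ is closed and $K$ is a continuous image of $P$.
Since $\A$ is compact, it remains to bound $t$ on $P$. Suppose that
$(t_n,\beta_n)\in P$ and $t_n\to\infty$. We may assume $\beta_n\to\beta$, and
then $(t,\beta)\in P$ for every $t\ge0$. In particular,
\begin{equation}\label{finite}
J_x(\infty,\beta)\le c-\inf w<\infty .
\end{equation}
By $(H_6)$, the closure $Q$ of $\{y_x(t,\beta):t\ge0\}$ is compact. It lies
in $\bar K$, so it misses $\T$. By $(H_5)$, the continuous function
$(q,\alpha)\mapsto J_q(1,\alpha)$ has a positive minimum on the compact set
$Q\times\A$. Every unit of time along $y_x(\cdot,\beta)$ costs at least this
much, which contradicts (\ref{finite}).
\end{proof}

\section{Proof of Main Result}\label{prf}

\noindent{\bf The inequality $w\ge v$.}
Suppose that $w(x)<c<v(x)$. Take $P$ and $K$ from Lemma \ref{compact}, and
note that $\{0\}\times\A\subset P$, so $x\in K$. Let $T$ be the largest time
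occurring in $P$. Choose $\delta>0$ with $w(x)+\delta(2+T)<c$, and take $u_+$
from Lemma \ref{conv}. The continuous function
\[
\Phi(t,\beta):=I_{u_+}(x,t,\beta)-\delta t
\]
attains its minimum over $P$ at some pair $(t,\beta)$. Then
$\Phi(t,\beta)\le\Phi(0,\beta)=u_+(x)$. Since $|u_+-w|\le\delta$ on $K$, this
gives
\begin{equation}\label{slack}
I_w(x,t,\beta)\le w(x)+\delta(2+T)<c .
\end{equation}
Let $a$ be given by Lemma \ref{conv}(a) at $q=y_x(t,\beta)\in K$. Let
$\tilde\beta$ equal $\beta$ before time $t$ and $a$ from then on. By
(\ref{slack}) and continuity, $(t+h,\tilde\beta)\in P$ for all small $h>0$.
But for small $h>0$, (\ref{shift}) gives
\[
\Phi(t+h,\tilde\beta)-\Phi(t,\beta)=I_{u_+}(q,h,a)-u_+(q)-\delta h<0,
\]
contrary to minimality. Hence $w\ge v$.

\medskip
\noindent{\bf The inequality $w\le v$.}
Both functions vanish on $\T$, so let $x\notin\T$, and let $\beta\in\A$ have
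$\tau:=t_x(\beta)<\infty$. Since $\T$ is closed, $\tau>0$ and
$y_x(\tau,\beta)\in\T$. Fix $T\in(0,\tau)$ and $\delta>0$, and take $u_-$ from
Lemma \ref{conv} with $K=y_x([0,T],\beta)$. By part (b) of that lemma and
(\ref{shift}), the continuous function
$t\mapsto I_{u_-}(x,t,\beta)+\delta t$ cannot attain its maximum over $[0,T]$
at any $t<T$. Its value at $T$ is therefore at least its value at $0$, and so
\[
w(x)\le J_x(T,\beta)+w(y_x(T,\beta))+\delta(2+T).
\]
Letting $\delta\downarrow0$ and then $T\uparrow\tau$ gives
$w(x)\le J_x(\tau,\beta)$. Taking the infimum over $\beta$ gives
$w(x)\le v(x)$, and Theorem \ref{thm} is proved.\qed

\end{document}
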